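# Exact Limits and Optimal Convergence Rates of Diffusion LMS with Rank-Deficient Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion LMS estimation of space-varying parameters, in which the local covariance matrices are singular. The available limit theorems assume that the mean coefficient matrix is power convergent and rely on a small step-size approximation. We characterize power convergence by a graph condition and obtain the mean-square limit without approximation. We then prove convergence rates that involve no smallest eigenvalue. For reversible combination rules, the excess mean-square error is within $O(1/i)$ of its limit at time $i$, uniformly over networks and basis functions. For directed networks with self-weights bounded below, the optimal rate is $\min\{r,\chi,\sqrt i\}/i$, where $r$ is the rank of the aggregate covariance and $\chi$ is the sector constant of the combination matrix. For the mean recursion, we determine the worst case on each individual strongly connected network: for large $i$ it has order $\min\{r,p\chi\}/i$, where $p$ is the period.

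## I. Introduction

In many sensing problems the unknown parameters change from one location to another. Abdolee, Champagne and Sayed [1] expand such parameters in spatial basis functions and estimate the coefficients by diffusion LMS. Each node then observes only a few directions of the coefficient vector, and some directions may be observed by no node. Theorems 2 and 3 of [1] give the mean and mean-square limits in this situation. Both assume power convergence of a matrix $\mathcal B$, and the second concerns an approximate variance recursion. Neither bounds the time needed to approach the limit. A spectral estimate is of limited use here, because the smallest nonzero eigenvalue of the aggregate covariance can be arbitrarily small.

Convergence rates for networks have been studied extensively. Exponential rates hold under strong convexity or cooperative excitation [2]–[4], and the finer analyses in [5], [6] also rest on strong convexity. The convex and nonparametric bounds in [7]–[9] need no smallest eigenvalue, but depend on how fast the network mixes. Eigenvalue-free bounds for the last iterate are known for a single filter [10], [11] and for random or cyclic products of projections [12], [13]. We know of no earlier sharp bounds for diffusion LMS on directed networks that are free of both the smallest eigenvalue and the mixing rate.

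In this paper, we first replace the two hypotheses of [1] by a necessary and sufficient graph condition and an explicit step-size bound (Theorems 1 and 3). Our main results are convergence rates for the exact recursion, together with matching lower bounds (Theorems 2, 4 and 5). The rates do not require power convergence. They show that the worst-case transient is governed by the irreversibility of the combination matrix.

Several ingredients come from earlier work. For pure averaging, the condition in Theorem 1 is classical [16], and expansions along walks are used for distributed linear equations in [17]. Lemma 2 adapts the dimension argument of [12]. Bounding differences of powers through the numerical range follows [13], [14]. Bounding a supremum by square sums goes back to [19], convolution inequalities for the error of a single filter appear in [11], and the sector condition is standard for Markov chains [18].

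Sections II and III describe the model and the algorithm. Section IV states the results, Section V concludes, and the appendices contain the proofs.

*Notation:* Random quantities are in boldface. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean and Frobenius norms, and $\|x\|_{b,\infty}=\max_k\|x_k\|$ for a block vector. We write $\preceq$ for the semidefinite order, $\mathbb 1$ for the all-ones vector and $\jmath$ for the imaginary unit. The letter $c$ without subscripts denotes a positive absolute constant.

## II. Modeling and Problem Formulation

As in [1], node $k\in\{1,\dots,N\}$ observes

$$\mathbf d_k(i)=\mathbf u_{k,i}h_k^o+\mathbf v_k(i),\qquad h_k^o=B_kw^o,\qquad B_k=I_M\otimes b_k^T. \tag{1}$$

Here $\mathbf u_{k,i}$ is a $1\times M$ regressor, and $b_k\in\mathbb R^{N_b}$ lists the values of the basis functions at the node.

**Assumption 1.**

1. All $\mathbf u_{k,i}$ and $\mathbf v_k(i)$ are zero-mean and mutually independent, with laws that do not depend on $i$. Their covariances are $R_{u,k}\succeq0$ and $\sigma_{v,k}^2\le\sigma^2$.
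2. $\mathbb E(\mathbf u_{k,i}a)^4\le\kappa\,(a^TR_{u,k}a)^2$ for all $a$ and $k$. ∎

Some finite $\kappa$ exists whenever $R_{u,k}\succ0$ and fourth moments are finite. It does not depend on the basis, and $\kappa=3$ for Gaussian data.

Put $\mathbf U_{k,i}=B_k^T\mathbf u_{k,i}^T\mathbf u_{k,i}B_k$ and $\bar R_k=\mathbb E\mathbf U_{k,i}$. The matrix $\bar R_k$ has rank at most $M$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}(a^T\mathbf U_{k,i}b)\le\kappa\,(a^T\bar R_ka)(b^T\bar R_kb). \tag{2}$$

## III. Adaptive Diffusion Strategy

Let $A_1,A_2$ be left-stochastic and let $C$ be right-stochastic. From deterministic initial values $w_{k,-1}$, with step-sizes $\mu_k>0$, Algorithm 2 of [1] computes

$$\begin{aligned}
\boldsymbol\phi_{k,i-1}&=\textstyle\sum_\ell a^{(1)}_{\ell,k}\mathbf w_{\ell,i-1},\\
\boldsymbol\psi_{k,i}&=\boldsymbol\phi_{k,i-1}+\mu_k\textstyle\sum_\ell c_{\ell,k}B_\ell^T\mathbf u_{\ell,i}^T\big(\mathbf d_\ell(i)-\mathbf u_{\ell,i}B_\ell\boldsymbol\phi_{k,i-1}\big),\\
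\mathbf w_{k,i}&=\textstyle\sum_\ell a^{(2)}_{\ell,k}\boldsymbol\psi_{\ell,i},\qquad \mathbf h_{k,i}=B_k\mathbf w_{k,i}.
\end{aligned}$$

Define

$$R_k=\sum_\ell c_{\ell,k}\bar R_\ell,\qquad D_k=\mu_kR_k,\qquad r=\operatorname{rank}\sum_kR_k,$$

$$\mathbf T_{k,i}=I-\mu_k\sum_\ell c_{\ell,k}\mathbf U_{\ell,i},\qquad \mathbf g_{k,i}=\mu_k\sum_\ell c_{\ell,k}B_\ell^T\mathbf u_{\ell,i}^T\mathbf v_\ell(i).$$

Let $\mathcal D$ and $\mathbf T_i$ be the corresponding block diagonal matrices, and let $\mathbf g_i$ be the stacked vector. Set $\mathcal T=I-\mathcal D$ and $\boldsymbol\Delta_i=\mathbf T_i-\mathcal T$. The matrix $P=A_1^TA_2^T$ has unit row sums. We write $\mathcal P=P\otimes I$ and $\mathcal A_j=A_j\otimes I$.

The errors $\mathbf x_i=\operatorname{col}\{w^o-\boldsymbol\phi_{k,i-1}\}$ and $\tilde{\mathbf w}_i=\operatorname{col}\{w^o-\mathbf w_{k,i}\}$ satisfy

$$\tilde{\mathbf w}_i=\mathcal A_2^T(\mathbf T_i\mathbf x_i-\mathbf g_i),\qquad \mathbf x_{i+1}=\mathcal A_1^T\tilde{\mathbf w}_i=\mathcal P(\mathbf T_i\mathbf x_i-\mathbf g_i). \tag{3}$$

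When $A_1=I$, as in adapt-then-combine (ATC) diffusion, $\mathbf x_i=\tilde{\mathbf w}_{i-1}$. The mean is $\mathbb E\mathbf x_i=\mathcal G^ix_0$, where $\mathcal G=\mathcal P\mathcal T$. The matrix used in [1] is $\mathcal B=\mathcal A_2^T\mathcal T\mathcal A_1^T$. It is *power convergent* if $\lim_i\mathcal B^i$ exists.

## IV. Performance Analysis

### A. Mean Convergence

Regard $P$ as the transition matrix of a Markov chain. For each closed communicating class $S$, let

$$V_S=\bigcap_{k\in S}\ker R_k$$

be the space of directions that the class does not observe.

**Theorem 1.** *Let $\mu_k\lambda_{\max}(R_k)<2$ for all $k$. Then $\mathcal B$ is power convergent if and only if*

$$\text{every closed class } S \text{ is aperiodic or has } V_S=\{0\}. \tag{4}$$

*If all nodes start from the same value, the mean estimates converge even when (4) fails.*

*Proof:* See Appendix A. ∎

For the rates we take $P$ irreducible. Otherwise, they apply to each closed class separately. Let $p$ be the period and $(\pi_k)$ the stationary distribution, and put

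$$\langle x,y\rangle_\pi=\sum_k\pi_k\,y_k^*x_k,\qquad q(x)=\langle\mathcal Dx,x\rangle_\pi=\sum_k\pi_k\mu_k\,x_k^*R_kx_k .$$

Thus $q$ is a weighted excess error. The numerical range of $P$ is $W(P)=\{\langle Pf,f\rangle_\pi: f\in\mathbb C^N,\ \|f\|_\pi=1\}$.

**Definition.** The *sector constant* $\chi$ is the least number $\chi\ge1$ such that $|1-z|\le\chi\operatorname{Re}(1-z)$ for all $z\in W(P)$. ∎

We have $\chi=1$ exactly when $P$ is reversible. This covers the Metropolis, uniform and relative-degree rules on undirected graphs. In general $\chi\le\max\{1,N/2\}$, as shown in Appendix B.

We call a number $\Gamma$ *admissible at time $i\ge1$* in each of the following cases:

- **(a)** $\Gamma=r$.
- **(b)** $\Gamma=2$, and $P$ is reversible.
- **(c)** $\Gamma=\min\{\chi/\alpha,\sqrt{i/\alpha}\}$, where $0<\alpha\le1/2$ and $P_{kk}\ge\alpha$ for all $k$.
- **(d)** $\Gamma=p\chi$, and $i$ exceeds a threshold that depends only on $P$.

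**Theorem 2.** *Let $P$ be irreducible.*

*(i) If $D_k\preceq I$ for all $k$, then every admissible $\Gamma$ satisfies*

$$q(\mathbb E\mathbf x_i)\le\frac{5\Gamma}{i}\,\|x_0\|_{b,\infty}^2 .$$

*(ii) Take $A_1=C=I$ and $A_2=P^T$. For every integer $r_0\ge1$ and all sufficiently large $i$, there is a model with $r\le r_0$, $D_k\preceq I$ and $\|x_0\|_{b,\infty}\le1$ for which*

$$q(\mathbb E\mathbf x_i)\ge c\,\frac{\min\{r_0,p\chi\}}{i}.$$

*Proof:* See Appendices B and D. ∎

By (a) and (d), the two bounds agree up to an absolute factor on every strongly connected network.

### B. Mean-Square Error Convergence

In place of a small step-size approximation we assume

$$D_k\preceq I\ \text{ for all }k,\qquad \theta\triangleq\kappa\max\{\mu_k\operatorname{Tr}\bar R_\ell: c_{\ell,k}>0\}<1, \tag{5}$$

and we write $\delta=1-\theta$. This condition does not involve $A_1$ or $A_2$. Define

$$Y=\mathbb E\mathbf g_i\mathbf g_i^T,\qquad\mathcal N(X)=\mathbb E\boldsymbol\Delta_iX\boldsymbol\Delta_i,\qquad\mathcal L(X)=\mathcal P\big(\mathcal TX\mathcal T+\mathcal N(X)\big)\mathcal P^T .$$

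**Theorem 3.** *Assume (5), with $P$ arbitrary. The matrix $\mathbb E\tilde{\mathbf w}_i\tilde{\mathbf w}_i^T$ converges for all initial values if and only if (4) holds. It always converges when the nodes share their initial value. In either case, with $\bar x=\lim_i\mathcal G^ix_0$,*

$$\lim_{i\to\infty}\mathbb E\tilde{\mathbf w}_i\tilde{\mathbf w}_i^T=\mathcal A_2^T\big(\mathcal TX\mathcal T+\mathcal N(X)+Y\big)\mathcal A_2,$$

$$X=\bar x\bar x^T+\sum_{t\ge0}\mathcal L^t\Big(\mathcal P\big(Y+\mathcal N(\bar x\bar x^T)\big)\mathcal P^T\Big). \tag{6}$$

*The series converges geometrically. If every node belongs to a closed class, then $\mathcal N(\bar x\bar x^T)=0$.*

*Proof:* See Appendix A. ∎

*Example 1:* The term $\mathcal N(\bar x\bar x^T)$ has no counterpart in [1]. Take two scalar nodes with $C=I$, $D_1=0<D_2$, $P_{11}=1$ and $P_{21}=P_{22}=1/2$. Then $\bar x_2=x_{1,0}/(1+D_2)$. If $x_{1,0}\ne0$ and the regressors are Gaussian, the variance at node 2 has a positive limit even without measurement noise. ∎

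### C. Learning Curves

Let $c_*$ be the smallest positive entry of $C$, and let $\nu=\sigma^2(\max_k\mu_k)(\max_k\sum_\ell c_{\ell,k})$.

**Theorem 4.** *Let $P$ be irreducible and assume (5). Let $0\preceq\Sigma\preceq\operatorname{diag}\{\pi_kD_k\}$ and $\zeta(i)=\mathbb E\,\mathbf x_i^T\Sigma\mathbf x_i$. Then $\zeta(i)$ has a finite limit, whether or not $\mathcal B$ is power convergent. For every admissible $\Gamma$,*

$$-\frac{20M\nu}{c_*\delta^3}\cdot\frac{\Gamma}{i}\ \le\ \zeta(i)-\zeta(\infty)\ \le\ \frac{20\|x_0\|_{b,\infty}^2}{\delta^3}\cdot\frac{\Gamma}{i}. \tag{7}$$

*In case (d), the threshold may also depend on $\theta$.*

*Proof:* See Appendix C. ∎

*Special case:* Consider ATC diffusion with $C=I$, doubly stochastic weights, a common step-size $\mu$ and zero initial values. The network excess mean-square error $\zeta_{\rm net}(i)=N^{-1}\sum_k\mathbb E|\mathbf u_{k,i}(h_k^o-\mathbf h_{k,i-1})|^2$ then obeys

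$$|\zeta_{\rm net}(i)-\zeta_{\rm net}(\infty)|\le\frac{20}{\delta^3}\Big(\frac{\|w^o\|^2}{\mu}+M\sigma^2\Big)\frac{\Gamma}{i}.$$

For symmetric weights we may take $\Gamma=2$, so no network parameter remains. If $R_{u,k}\succeq\lambda I\succ0$, the same bound divided by $\lambda$ holds for the network mean-square deviation of the estimates $\mathbf h_{k,i-1}$. The basis enters only through (5) and $\|w^o\|$.

The next result shows that the loss on directed networks is unavoidable.

**Theorem 5.** *The following bounds are attained with $A_1=C=I$, Gaussian regressors, $\theta\le1/2$, no measurement noise, zero initial values, $\|w^o\|=1$ and $\Sigma=\operatorname{diag}\{\pi_kD_k\}$.*

*(i) For all integers $i,r_0\ge1$ and all $\chi_0\ge1$, there are a doubly stochastic irreducible $P$ with $P_{kk}\ge1/2$ and $\chi\le\chi_0$, and a model with $M=1$ and $r\le r_0$, such that*

$$\zeta(i)-\zeta(\infty)\ge c\,\frac{\min\{r_0,\chi_0,\sqrt i\}}{i}.$$

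*(ii) Let $P$ be any primitive stochastic matrix and let $\eta=1-\min_kP_{kk}$. For every integer $r_0\ge1$ and all sufficiently large $i$, there is a model with $r\le r_0$ such that*

$$\zeta(i)-\zeta(\infty)\ge c\,\frac{\min\{r_0,\chi,\sqrt{\chi/\eta}\}}{i}.$$

*Proof:* See Appendices E and D, respectively. ∎

Part (i) matches the upper bound in (7) in $r$, $\chi$ and $i$ simultaneously. Part (ii) yields a criterion: a family of networks with self-weights bounded below admits an $O(1/i)$ bound, uniform over the family and over these models, if and only if its sector constants are bounded. By continuity, the lower bounds persist with $R_{u,k}\succ0$ and small positive noise variances.

*Remark 1:* The proofs use $\kappa$ only through (2). If each node averages $J$ independent samples per iteration, (2) holds with $\kappa/J$. For large $J$, the models of Theorem 2(ii) then have $\theta\le1/2$. For this block variant, the worst mean-square transient therefore has order $\min\{r,p\chi\}/i$ for large $i$ on every strongly connected network. ∎

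## V. Conclusion

We characterized when rank-deficient diffusion LMS converges, computed its exact mean-square limit, and found the optimal eigenvalue-free rate at which it forgets its initial error.

Some questions remain open. Condition (5) is sufficient but is not the exact stability boundary, and we do not claim that the noise term in (7) is optimal. On a *fixed* primitive network with one sample per iteration, we locate the mean-square constant only between $\min\{r,\chi,\sqrt{\chi/\eta}\}$ and $\min\{r,\chi\}$.

## Appendix A: Proofs of Theorems 1 and 3

Summing (2) over $b$ in an orthonormal basis gives $\mathbb E(\mathbf U_{\ell,i}-\bar R_\ell)^2\preceq\kappa\operatorname{Tr}(\bar R_\ell)\bar R_\ell$. Under (5), spatial independence therefore yields

$$\mathbb E\mathbf T_{k,i}^2\preceq(I-D_k)^2+\theta D_k\preceq I-\delta D_k. \tag{8}$$

Almost surely, $\mathbf T_{k,i}$ fixes $\ker R_k$ pointwise and $\mathbf g_{k,i}\perp\ker R_k$. Define

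$$\mathcal X=\{x:\ x_k\perp V_S\text{ for all closed classes }S\text{ and all }k\in S\}.$$

This space is invariant under $\mathcal P$, $\mathcal T$ and $\mathbf T_i$. It contains $\mathbf g_i$ and the range of $\boldsymbol\Delta_i$. Write $\boldsymbol\Phi_i=\mathcal P\mathbf T_{i-1}\cdots\mathcal P\mathbf T_0$.

**Lemma 1.** *Under (5), $\mathbb E\|\boldsymbol\Phi_ix\|^2$ decays geometrically for $x\in\mathcal X$. Under the hypothesis of Theorem 1, so does $\|\mathcal G^ix\|^2$.*

*Proof:* With $k_n=k$,

$$(\boldsymbol\Phi_nx)_k=\sum_{k_0,\dots,k_{n-1}}P_{k_nk_{n-1}}\cdots P_{k_1k_0}\;\mathbf T_{k_{n-1},n-1}\cdots\mathbf T_{k_0,0}\,x_{k_0}. \tag{9}$$

The weights sum to one. By (8), no product increases the expected squared norm.

Choose $n$ so that, for every $k$, some walk of positive weight has all nodes of a closed class $S$ among $k_0,\dots,k_{n-1}$. For this walk $k_0\in S$. Given a unit vector $y\perp V_S$, let $t$ be the first index with $R_{k_t}y\ne0$. The earlier factors fix $y$, and factor $t$ strictly decreases its expected squared norm. By compactness, the whole product contracts in mean square on $V_S^\perp$.

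By convexity, there is $\rho<1$ such that

$$\max_k\mathbb E\|(\boldsymbol\Phi_n\mathbf x)_k\|^2\le\rho\max_k\mathbb E\|\mathbf x_k\|^2$$

for every $\mathbf x\in\mathcal X$ independent of $\boldsymbol\Phi_n$. Iteration proves the first claim. The second follows in the same way from $(I-D_k)^2\preceq I-(2-\lambda_{\max}(D_k))D_k$. ∎

*Proof of Theorem 1:* We have $\mathcal B^{i+1}=\mathcal A_2^T\mathcal T\mathcal G^i\mathcal A_1^T$ and $\mathcal G^{i+1}=\mathcal A_1^T\mathcal B^i\mathcal A_2^T\mathcal T$. It therefore suffices to consider $\mathcal G$.

In the decomposition $\mathcal X\oplus\mathcal X^\perp$, the matrix $\mathcal G$ is block triangular. Its diagonal block on $\mathcal X$ is stable by Lemma 1. Its other diagonal block is $\bigoplus_SP_S\otimes I_{V_S}$, where $P_S$ is the restriction of $P$ to $S$.

A stable recursion with convergent input converges. Hence $\mathcal G^ix$ converges exactly when its $\mathcal X^\perp$ component does. The powers of $P_S$ converge exactly when $S$ is aperiodic, which gives (4). For a common initial value, the $\mathcal X^\perp$ component is constant. ∎

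*Proof of Theorem 3:* Let $\bar x_i=\mathcal G^ix_0$. By (3), the covariance $Z_i$ of $\mathbf x_i$ satisfies

$$Z_{i+1}=\mathcal L(Z_i)+\mathcal P\big(Y+\mathcal N(\bar x_i\bar x_i^T)\big)\mathcal P^T,\qquad Z_0=0.$$

The input has range in $\mathcal X$. Since $\mathcal L^t(xx^T)=\mathbb E\boldsymbol\Phi_txx^T\boldsymbol\Phi_t^T$, Lemma 1 shows that $\mathcal L$ is stable on symmetric matrices with range in $\mathcal X$. Theorem 1 and (3) now give the stated limits.

Suppose (4) fails for a class $S$. Let $y$ equal a unit vector $v\in V_S$ on one cyclic class of $S$ and vanish elsewhere, and take $\tilde w_{-1}=\mathcal A_2^Ty$. For $k\in S$, the quantity $v^T\mathbf x_{k,i}$ is deterministic and takes each of the values $0$ and $1$ infinitely often. The second moments do not converge.

Finally, if every node is in a closed class, then $\mathcal X^\perp$ is also invariant under $\mathcal G$. Thus $\bar x\in\mathcal X^\perp$, and $\boldsymbol\Delta_i\bar x=0$. ∎

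## Appendix B: Proof of Theorem 2(i)

From now on $P$ is irreducible and $D_k\preceq I$. By convexity, $\mathcal P$ is a contraction for $\|\cdot\|_\pi$. Thus $\|\mathcal Gx\|_\pi^2\le\|x\|_\pi^2-q(x)$. Telescoping this inequality, and likewise (8) under (5), gives

$$\sum_{t\ge0}q(\mathcal G^tx)\le\|x\|_\pi^2,\qquad\sum_{t\ge0}\mathbb Eq(\boldsymbol\Phi_tx)\le\delta^{-1}\|x\|_\pi^2. \tag{10}$$

**Lemma 2.** *We have $q(\mathcal G^ix)\le r\|x\|_{b,\infty}^2/i$. Under (5), with $\mathbf g$ an independent copy of $\mathbf g_0$,*

$$\mathbb Eq(\boldsymbol\Phi_ix)\le\frac{r\|x\|_{b,\infty}^2}{\delta i},\qquad\mathbb E\|\boldsymbol\Phi_i\mathcal P\mathbf g\|_\pi^2\le\frac{r\nu}{\delta i}.$$

*Proof:* Let $(\mathbf k_t)$ be a stationary chain, independent of the data, whose transition matrix from time $t$ to time $t-1$ is $P$. Put $\mathbf S_t=\mathbf T_{\mathbf k_t,t}$ and

$$\beta_i=\mathbb E\|D_{\mathbf k_i}^{1/2}\mathbf S_{i-1}\cdots\mathbf S_0\|_F^2 .$$

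By (9) and convexity, $\mathbb Eq(\boldsymbol\Phi_ix)\le\beta_i\|x\|_{b,\infty}^2$.

Given the chain, the factors are independent and satisfy (8). Removing $\mathbf S_0$ and using stationarity gives $\beta_i\le\beta_{i-1}$. Also,

$$\delta\beta_i\le\mathbb E\|\mathbf S_{i-1}\cdots\mathbf S_0\|_F^2-\mathbb E\|\mathbf S_i\cdots\mathbf S_0\|_F^2 .$$

Every product fixes a subspace of codimension $r$ pointwise, so the right sides sum to at most $r$. Hence $\beta_i\le r/(\delta(i+1))$.

Next, $\mathbb E\mathbf g_k\mathbf g_k^T\preceq\nu D_k$ gives

$$\mathbb E\|\boldsymbol\Phi_i\mathcal P\mathbf g\|_\pi^2\le\nu\,\mathbb E\|\mathbf S_{i-1}\cdots\mathbf S_0D_{\mathbf k_{-1}}^{1/2}\|_F^2 .$$

After transposition, the last expectation is $\beta_i$ for the time-reversed chain. For the deterministic claim, repeat the argument with $I-D_k$ in place of $\mathbf T_{k,t}$ and with $\delta=1$. ∎

Let $\Omega=\{tz:0\le t\le1,\ z\in W(P)\}$. Define a nonincreasing sequence by $\omega(0)=2$ and

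$$\omega(i)=\inf_{l\in\{1,2,\dots\}}\ \max_{z\in\Omega}|z|^{i-1}|1-z^l|,\qquad i\ge1.$$

For each pair $e=(k,\ell)$ with $c_{\ell,k}>0$, put $q_e(x)=\pi_k\mu_kc_{\ell,k}\,x_k^T\bar R_\ell x_k$. Then $\sum_eq_e=q$.

**Lemma 3.** *For $i\ge0$,*

$$\sum_e\sup_{t\ge i}q_e(\mathcal G^tx)\le(2+2\sqrt2)\,\omega(i)\,\|x\|_\pi^2 .$$

*Proof:* The case $i=0$ follows from (10). Let $i,l\ge1$. Since $q_e(\mathcal G^tx)\to0$,

$$\sup_{t\ge i}q_e(\mathcal G^tx)\le\sum_{t\ge i}\big|q_e(\mathcal G^tx)-q_e(\mathcal G^{t+l}x)\big| .$$

Use $|q_e(a)-q_e(b)|^2\le q_e(a-b)q_e(a+b)$, then Cauchy–Schwarz over $(e,t)$, and then (10). The sum over $e$ is at most

$$\|\mathcal G^i(I-\mathcal G^l)x\|_\pi\,\|\mathcal G^i(I+\mathcal G^l)x\|_\pi\le2\|\mathcal G^i(I-\mathcal G^l)\|_\pi\|x\|_\pi^2 .$$

With $\mathcal S=\mathcal T^{1/2}\mathcal P\mathcal T^{1/2}$,

$$\mathcal G^i(I-\mathcal G^l)=\mathcal P\mathcal T^{1/2}\,\mathcal S^{i-1}(I-\mathcal S^l)\,\mathcal T^{1/2}.$$

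Convexity of the numerical range gives $W(\mathcal P)=W(P)$, so $W(\mathcal S)\subseteq\Omega$. The Crouzeix–Palencia theorem [15] states that $\|f(\mathcal S)\|\le(1+\sqrt2)\sup_{W(\mathcal S)}|f|$ for every polynomial $f$ and every bounded Hilbert space operator $\mathcal S$. Apply it to $f(z)=z^{i-1}(1-z^l)$ and take the infimum over $l$. ∎

**Lemma 4.** *We have $\chi\le\max\{1,N/2\}$ and $\limsup_i i\,\omega(i)\le p\chi$. In cases (b) and (c), $\omega(i)\le\Gamma/i$.*

*Proof:* We have $\langle(I-P)f,f\rangle_\pi=\sum_{k,\ell}\pi_kP_{k\ell}(f_k-f_\ell)\bar f_k$. The flow $\pi_kP_{k\ell}$ is a circulation, hence a nonnegative combination of simple cycles. By Fourier expansion, a cycle of length $n\ge2$ contributes a nonnegative combination of the numbers $1-e^{2\pi\jmath a/n}$. For each nonzero such number, the ratio of modulus to real part is at most $1/\sin(\pi/n)\le n/2$. This bounds $\chi$.

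The sector inequality extends to $\Omega$ by convexity. Below we use $s^{i-1}(1-s)\le1/i$ for $s\in[0,1]$.

A point of $\Omega$ with modulus one is an eigenvalue of $P$, by equality in Cauchy–Schwarz. It is therefore a $p$th root of unity. Moreover, $\Omega$ is invariant under multiplication by these roots, since a diagonal unitary matrix conjugates $P$ to $e^{2\pi\jmath/p}P$. Take $l=p$. Away from the roots, $|z|^{i-1}$ decays geometrically. As $z\to1$ within the sector, $1-|z|\sim\operatorname{Re}(1-z)$, so $|1-z^p|\le(p\chi+o(1))(1-|z|)$. This proves the bound on the limit superior.

In case (b), $\Omega\subseteq[-1,1]$, and $l=2$ gives $\omega(i)\le2/i$.

In case (c), $(P-\alpha I)/(1-\alpha)$ is stochastic with the same stationary distribution. Hence $|z-\alpha|\le1-\alpha$ on $\Omega$. Equivalently, $|1-z|^2\le2(1-\alpha)\operatorname{Re}(1-z)$, or $1-|z|^2\ge2\alpha\operatorname{Re}(1-z)$. Therefore

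$$|1-z|\le\frac\chi\alpha(1-|z|),\qquad|1-z|^2\le\frac{1-|z|^2}{\alpha}.$$

Taking $l=1$ gives both bounds. ∎

Since $2+2\sqrt2<5$, Lemmas 2–4 prove Theorem 2(i).

## Appendix C: Proof of Theorem 4

When (3) is iterated, the contributions of $x_0$ and of the different noise vectors are uncorrelated. Hence

$$\zeta(i)=\mathbb E\|\Sigma^{1/2}\boldsymbol\Phi_ix_0\|^2+\sum_{t<i}\mathbb E\|\Sigma^{1/2}\boldsymbol\Phi_t\mathcal P\mathbf g\|^2 .$$

By (10), the first term tends to zero and the series converges. Thus

$$-\sum_{t\ge i}\mathbb Eq(\boldsymbol\Phi_t\mathcal P\mathbf g)\le\zeta(i)-\zeta(\infty)\le\mathbb Eq(\boldsymbol\Phi_ix_0). \tag{11}$$

The sum on the left is at most $\delta^{-1}\mathbb E\|\boldsymbol\Phi_i\mathcal P\mathbf g\|_\pi^2$, so Lemma 2 settles case (a). The remaining cases take four steps.

*Step 1: A convolution inequality.* For $e=(k,\ell)$, let $\boldsymbol\xi_e$ be a zero-mean vector supported on block $k$, with covariance $\mu_k\bar R_\ell/\pi_k$ there. Then

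$$\mathbb E\|\boldsymbol\xi_e\|_\pi^2\le\theta/\kappa,\qquad\mathbb E\langle y,\boldsymbol\xi_e\rangle_\pi^2=q_e(y)/c_{\ell,k}. \tag{12}$$

Use independence over $\ell$, convexity with the weights $c_{\ell,k}$ (which sum to one over $k$), and (2). For deterministic $x$ and $y$ we obtain

$$\begin{aligned}\mathbb E\langle y,\boldsymbol\Delta_tx\rangle_\pi^2&\le\kappa\sum_{k,\ell}c_{\ell,k}\pi_k^2\mu_k^2(x_k^T\bar R_\ell x_k)(y_k^T\bar R_\ell y_k)\\&=\kappa\sum_eq_e(x)\,\mathbb E\langle y,\boldsymbol\xi_e\rangle_\pi^2 .\end{aligned} \tag{13}$$

In the same way,

$$\mathbb E\langle y,\mathbf g\rangle_\pi^2\le\sum_es_e\,\mathbb E\langle y,\boldsymbol\xi_e\rangle_\pi^2,\qquad s_e=c_{\ell,k}\pi_k\mu_k\sigma_{v,\ell}^2,\qquad\sum_es_e\le\nu. \tag{14}$$

Both inequalities extend from $\langle y,\cdot\rangle_\pi^2$ to every nonnegative quadratic form, since such a form is a sum of squares.

Define nonnegative matrices by $K(0)=0$ and

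$$K(t)_{ee'}=\kappa\,\mathbb Eq_e(\mathcal G^{t-1}\mathcal P\boldsymbol\xi_{e'}),\qquad t\ge1.$$

Let $\mathbf z_i=\boldsymbol\Phi_i\mathbf z_0$, with $\mathbf z_0$ independent of the factors. In the expansion

$$\mathbf z_i=\mathcal G^i\mathbf z_0+\sum_{t=1}^i\mathcal G^{t-1}\mathcal P\boldsymbol\Delta_{i-t}\mathbf z_{i-t},$$

all cross moments vanish. Put $a(i)=(\mathbb Eq_e(\mathbf z_i))_e$ and $f(i)=(\mathbb Eq_e(\mathcal G^i\mathbf z_0))_e$. By (13), $a(i)\le f(i)+\sum_{t=1}^iK(t)a(i-t)$ entrywise. Iterating,

$$a(i)\le\sum_{m\ge1}\ \sum_{t_1+\dots+t_m=i}K(t_m)\cdots K(t_2)f(t_1). \tag{15}$$

Let $\|\cdot\|_1$ denote the $\ell^1$ norm and its induced matrix norm, and take suprema entrywise. For integers $\tau\ge1$, (10), (12) and Lemma 3 give

$$\Big\|\sum_tK(t)\Big\|_1\le\theta,\qquad\Big\|\sup_{t\ge\tau}K(t)\Big\|_1\le5\theta\,\omega(\tau-1). \tag{16}$$

*Step 2: The initial error.* For $\mathbf z_0=x_0$, the sequence $f$ satisfies (16) with $\|x_0\|_\pi^2$ in place of $\theta$.

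In each term of (15), some $t_j$ is at least $\lceil i/m\rceil$. For each of the $m$ choices of $j$, replace that factor by its supremum over this range. The other indices determine $t_j$, so we may then sum over them without restriction. This gives

$$\mathbb Eq(\boldsymbol\Phi_ix_0)\le5\|x_0\|_\pi^2\,\bar\omega(i),\qquad\bar\omega(i)\triangleq\sum_{m\ge1}m\theta^{m-1}\omega(\lceil i/m\rceil-1). \tag{17}$$

*Step 3: The noise.* Let $\mathcal H=\mathcal G^{\tau-1}\mathcal P$. Its adjoint for $\langle\cdot,\cdot\rangle_\pi$ is $\mathcal H^\dagger=(\mathcal P^\dagger\mathcal T)^{\tau-1}\mathcal P^\dagger$. Here $P^\dagger$ is the time reversal of $P$, which has the same sequence $\omega$.

The vector $\mathcal H\boldsymbol\xi_e$ lies in a fixed subspace of dimension at most $M$. By (12), and by Lemma 3 applied to $P^\dagger$,

$$\mathbb E\|\mathcal H\boldsymbol\xi_e\|_\pi^2\le\frac M{c_*}\sup_{\|y\|_\pi=1}q(\mathcal H^\dagger y)\le\frac{5M}{c_*}\,\omega(\tau-1).$$

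With (10), this gives $\|\sum_{t\ge\tau}K(t)\|_1\le5\kappa M\omega(\tau-1)/c_*$.

For $\mathbf z_0=\mathcal P\mathbf g$, (14) gives $f(t)\le\kappa^{-1}K(t+1)s$. Summing (15) over times $t\ge i$,

$$\sum_{t\ge i}a(t)\le\kappa^{-1}\sum_{m\ge1}\ \sum_{t_1+\dots+t_m>i}K(t_m)\cdots K(t_1)\,s.$$

Again one index is at least $\lceil i/m\rceil$. Therefore

$$\sum_{t\ge i}\mathbb Eq(\boldsymbol\Phi_t\mathcal P\mathbf g)\le\frac{5M\nu}{c_*}\,\bar\omega(i). \tag{18}$$

*Step 4: Bounding $\bar\omega$.* In cases (b) and (c), Lemma 4 and $\omega(0)=2$ give $\omega(\lceil i/m\rceil-1)\le2m\Gamma/i$. Since $\sum_mm^2\theta^{m-1}\le2/\delta^3$, we obtain $\bar\omega(i)\le4\Gamma/(\delta^3i)$.

In case (d), $t\,\omega(t-1)$ is bounded. Dominated convergence gives $\limsup_ii\,\bar\omega(i)\le2p\chi/\delta^3$, so the same estimate holds for large $i$.

Substituting into (17), (18) and (11) proves (7). ∎

## Appendix D: Proofs of Theorems 2(ii) and 5(ii)

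With $C=I$, any matrices $D_k\succeq0$ are realized by $B_k=I$ and Gaussian regressors with $R_{u,k}=D_k/\mu_k$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. Without noise, $\zeta(\infty)=0$ and $\zeta(i)\ge q(\mathcal G^ix_0)$ by convexity. It therefore suffices to bound the mean.

Fix a cyclic class $S$ of $P$. Let $1_t$ be indicators of cyclic classes, indexed so that $P1_t=1_{t+1}$ and $1_i$ is the indicator of $S$. Put $\tau=p1_i$, so that $\sum_k\pi_k\tau_k=1$.

*A scalar model.* Take $D_k=\tau_k/i$ and $x_0=1_0$. Then

$$i\,q(\mathcal G^ix_0)=(1-p/i)^{2\lfloor i/p\rfloor}\to e^{-2}. \tag{19}$$

**Lemma 5.** *Let $\eta=1-\min_kP_{kk}$. Let $0<\gamma\le1/2$ and an integer $m\ge1$ satisfy $20m(1+2\eta/\gamma)\le\chi$. There are matrices $D_k\succeq0$ on $\mathbb C^m\oplus\mathbb C^m$, depending on $i$ and tending to $0\oplus\gamma I$, and a unit vector $w$ such that*

$$\liminf_{i\to\infty}\ i\,q\big(\mathcal G^i(1_0\otimes w)\big)\ge m/512 .$$

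*Proof:* Let $L=I-P$. The form $\langle Lf,f\rangle_\pi$ is unchanged when a constant is added to $f$, and its real part is positive for nonconstant $f$. By compactness and complex conjugation, some nonconstant $f$ satisfies

$$\operatorname{Im}\langle Lf,f\rangle_\pi=\sqrt{\chi^2-1}\,\operatorname{Re}\langle Lf,f\rangle_\pi .$$

Put

$$g=f-(1-\gamma)Pf,\qquad\beta=\langle Lf,g\rangle_\pi=\gamma\langle Lf,f\rangle_\pi+(1-\gamma)\|Lf\|_\pi^2 .$$

Since $I-L/\eta$ is a contraction, $\|Lf\|_\pi^2\le2\eta\operatorname{Re}\langle Lf,f\rangle_\pi$. Hence

$$0<\varrho\triangleq\frac{\operatorname{Re}\beta}{\operatorname{Im}\beta}\le\frac{1+2\eta/\gamma}{\sqrt{\chi^2-1}}\le\frac1{10m}.$$

Let $\epsilon=i^{-1/2}$, $\Lambda=2\pi\operatorname{diag}\{0,\dots,m-1\}$, $H=(\Lambda/(\gamma\operatorname{Im}\beta))^{1/2}$ and $Q=\mathbb 1\mathbb 1^T/32$. Define $D_k$ by the Hermitian form

$$(s,v)\mapsto\gamma\|v-\epsilon g_kHs\|^2+\epsilon^2\tau_k\,s^*Qs,$$

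and take $w=(\mathbb 1/\sqrt m,\,0)$.

Write $\mathcal G^t(1_0\otimes w)=(s_t,\epsilon y_t)$. With functions of the node multiplied pointwise,

$$\begin{aligned}s_{t+1}&=P\big(s_t-i^{-1}[\gamma\bar gH(gHs_t-y_t)+\tau Qs_t]\big),\\ y_{t+1}&=P\big((1-\gamma)y_t+\gamma gHs_t\big).\end{aligned}$$

All $O(\cdot)$ terms below are uniform in $t\le i$. For large $i$, $\mathcal G$ is a contraction, so $s_t$ is bounded. The second equation then bounds $y_t$. Both sequences are supported on the class indicated by $1_t$.

Put $\hat s_t=p\sum_k\pi_ks_{k,t}$. The powers of $P$ decay geometrically on mean-zero functions supported on one cyclic class. The first equation therefore gives

$$s_t=1_t\hat s_t+O(1/i),\qquad\hat s_{t+1}-\hat s_t=O(1/i).$$

Let $e_t=y_t-\gamma1_t(Pf)H\hat s_t$. From $g+(1-\gamma)Pf=f$ and $P(1_tf)=1_{t+1}Pf$, we get $e_{t+1}=(1-\gamma)Pe_t+O(1/i)$. Thus $e_t=O((1-\gamma)^t+1/i)$. Since $g-\gamma Pf=Lf$,

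$$\hat s_{t+1}=(I-F_t/i)\hat s_t+O\big(i^{-2}+(1-\gamma)^t/i\big),$$

$$F_t=p\sum_k\pi_k1_t(k)\big[\gamma\bar g_k(Lf)_kH^2+\tau_kQ\big].$$

The sequence $F_t$ has period $p$ and average $F=\gamma\beta H^2+Q=(\varrho+\jmath)\Lambda+Q$. The errors sum to $O(1/i)$, so $\hat s_i\to e^{-F}\mathbb 1/\sqrt m$. Keeping only the second term of the Hermitian form,

$$\liminf_i\,i\,q\big(\mathcal G^i(1_0\otimes w)\big)\ge|\psi(1)|^2/32,\qquad\psi(t)\triangleq\mathbb 1^Te^{-tF}\mathbb 1/\sqrt m .$$

It remains to estimate $\psi(1)$. Since $F+F^*\succeq2Q$, we have $\int_0^1|\psi|^2\le16$. Let $\varphi(t)=\sum_{a=0}^{m-1}e^{-2\pi a(\varrho+\jmath)t}$. Summing the geometric series gives $|\varphi(t)|\le2/\sin(\pi t)$ on $(0,1)$. Hence $|\varphi(t)|\le\min\{m,1/\min(t,1-t)\}$ and $\int_0^1|\varphi|^2\le4m$. Also $\varphi(1)\ge me^{-\pi/5}\ge m/2$. Variation of constants gives

$$\psi(1)=\frac{\varphi(1)}{\sqrt m}-\frac1{32}\int_0^1\varphi(1-t)\psi(t)\,dt .$$

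By Cauchy–Schwarz, $|\psi(1)|\ge\sqrt m/2-\sqrt m/4=\sqrt m/4$. ∎

*Proof of Theorem 2(ii):* We may form direct sums of up to $p$ of these models, using distinct classes $S$. The values of $q$ add. The initial errors occupy disjoint sets of nodes, so $\|x_0\|_{b,\infty}\le1$.

If $\chi\le100$ or $r_0\le4p$, use $\min\{r_0,p\}$ copies of (19). Otherwise use $p$ copies of Lemma 5, with $\gamma=1/2$ and $m=\lfloor\min\{r_0/(4p),\chi/100\}\rfloor$. In both cases the real dimension is at most $r_0$, and $i\,q\ge c\min\{r_0,p\chi\}$ for large $i$. ∎

*Proof of Theorem 5(ii):* Here $p=1$, so the initial error arises from zero initial values and $w^o=w$. Let

$$m=\big\lfloor\min\{r_0/4,\ \chi/40,\ \sqrt{\chi/(1280\eta)}\}\big\rfloor .$$

If $m=0$, use (19). Otherwise apply Lemma 5 with $\gamma=1/(16m)$. The real trace of $D_k$ tends to $1/8$, so $\theta\to3/8$. ∎

## Appendix E: Proof of Theorem 5(i)

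As in Appendix D, it suffices to bound $q(\mathcal G^ix_0)$. Let $m=\lfloor10^{-5}\min\{r_0,\chi_0,\sqrt i\}\rfloor$. If $m<300$, a single scalar node with $D_1=1/(6i)$ gives $q\ge1/(9i)$, which is enough. Assume $m\ge300$.

*The network.* Let $n=10^6m$ and $\varepsilon=10^{-4}$. Arrange $N=mn\le i/4$ nodes on a ring made of $m$ arcs of $n$ nodes each. With $Z$ the cyclic shift, $Z_{k,k-1}=1$, take

$$P=\Big(1-\frac\varepsilon i\Big)\Big[\Big(1-\frac Ni\Big)I+\frac NiZ\Big]+\frac\varepsilon i\,\frac{\mathbb 1\mathbb 1^T}{N}.$$

This matrix is circulant and doubly stochastic, and $P_{kk}\ge1/2$. Its eigenvalue $\lambda$ at a nonzero frequency $\phi$ satisfies

$$\frac{|\operatorname{Im}(1-\lambda)|}{\operatorname{Re}(1-\lambda)}\le\frac{N|\sin\phi|}{\varepsilon+N(1-\cos\phi)}\le\sqrt{\frac N{2\varepsilon}} .$$

Since $P$ is normal, $W(P)$ is the convex hull of its eigenvalues. Thus $\chi\le10^5m\le\chi_0$.

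*The model.* Let $M=1$ and $N_b=m+1$, with coordinate vectors $e_0,\dots,e_m$. On arc $j$, take $b_k=a_j\triangleq(e_0+e_j)/\sqrt2$ and $\mu_kR_{u,k}=\gamma\triangleq m/i$. Let $w^o=e_0$. Then $D_k=\gamma a_ja_j^T$, $r=m$ and $\theta=3\gamma\le1/2$.

*Typical walks.* Fix a node $k$ of arc 1 at distance at least $n/3$ from both ends of the arc. By the mean form of (9), $(\mathcal G^ix_0)_k$ is the average of

$$(I-D_{k_{i-1}})\cdots(I-D_{k_0})\,e_0$$

over walks with $k_i=k$.

A uniform jump occurs with probability at most $\varepsilon$. Given that none occurs, the moves are independent Bernoulli variables with mean $N/i=\gamma n$. By Kolmogorov's maximal inequality, all their partial sums stay within $n/10$ of their means, except with probability at most $100N/n^2=\varepsilon$.

Outside these two events, the displacement over any $t$ consecutive steps is within $n/5$ of $\gamma nt$. The walk therefore starts in arc 1, crosses arcs $2,\dots,m$, and returns to arc 1. Let $t_1,\dots,t_{m+1}$ be the numbers of factors in these successive visits. Each of the first $m$ visits takes at least $7n/30$ moves, and the last takes at most $n$. Hence

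$$\gamma t_j\ge1/30\quad(j\le m),\qquad\gamma t_{m+1}\le6/5 .$$

*The residual.* Visit $j\le m$ applies $I-\lambda_ja_ja_j^T$, where $\lambda_j=1-(1-\gamma)^{t_j}\ge1/31$. After these visits, the $e_1$ coordinate is $-\lambda_1/2\le-1/62$. The $e_0$ coordinate is

$$\prod_{j\le m}(1-\lambda_j/2)\le(61/62)^{300}<1/124 .$$

The last visit multiplies the inner product with $a_1$ by $(1-\gamma)^{t_{m+1}}\ge e^{-2}$. On a typical walk this inner product is therefore at most $-e^{-2}/(124\sqrt2)<-7.7\times10^{-4}$. On every other walk its modulus is at most one. Averaging gives

$$a_1^T(\mathcal G^ix_0)_k\le-5\times10^{-4}.$$

By symmetry, the corresponding bound holds in every arc, and thus at $N/4$ or more nodes. Consequently

$$q(\mathcal G^ix_0)\ge\frac\gamma4\,(5\times10^{-4})^2\ge c\,\frac{\min\{r_0,\chi_0,\sqrt i\}}{i}.\qquad∎$$
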